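\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Ex}{\mathbb E}

\title{Asymptotic Stability of Deep Adaptive Loops\\ without Excitation or Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is linear in its parameters, the gradient law of adaptive control drives the tracking error to zero without persistency of excitation. When hidden layers adapt, existing guarantees assume excitation, modify the loop, or leave a residual error. This paper shows that, near an exact fit, the unmodified law already works. For every analytic network, every adaptation gain and every almost periodic reference, the closed loop is stable, the tracking error tends to zero, and all weights converge. No rank, monotonicity or identifiability condition is imposed. The theorem holds for a general class of passive learning loops, which also contains real-time recurrent learning at small constant gain. It extends to random streams whose return times have bounded conditional second moments. This exponent is sharp: with any lower moment, noiseless data can produce error bursts of fixed size forever. Under disturbances of size $\epsilon$, weak damping gives a mean square error $O(\epsilon^2\log(1/\epsilon))$, with no floor from linearization. The proofs replace the quadratic parameter energy by a logarithmic energy adapted to the singularities of the network.
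\end{abstract}

\section{Introduction}

A network that keeps learning inside a feedback loop becomes part of the dynamics that it is meant to improve. This situation is well understood when the parameters enter linearly. If the model can represent the plant, the gradient law keeps all signals bounded and drives the tracking error to zero \cite{NA,IS}. Persistency of excitation (PE) is needed only to identify the true parameters \cite{MN}.

The classical argument breaks down when hidden layers adapt. The network is then expanded to first order in its weights, and the remainder acts as a disturbance. Chen and Khalil \cite{CK} use a dead zone and obtain local convergence to a residual ball. Lewis, Ye\c{s}ildirek and Liu \cite{LYL} treat plain backpropagation under the idealization that the remainder vanishes; otherwise they modify the law and prove ultimate boundedness. Patil et al.\ \cite{PLGD} obtain asymptotic tracking for deep networks with a sliding-mode term, and recent work still treats the remainder as a bounded disturbance \cite{Patil}. Other designs require convex or monotone dependence on the parameters \cite{ASL,TPL}. For recurrent networks, Mass\'e and Ollivier \cite{MO} prove local convergence with decreasing gains at a nondegenerate optimum.

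Shen et al.\ \cite{Shen} locate the difficulty in the zero dynamics of the learning loop. Many weights produce the same output, so the weights might keep sliding after the error has become small. They propose PE and damping as remedies and analyze the linearized loop. Neither remedy gives exact learning in a redundant network. If a unit has zero outgoing weights, the sensitivity to its incoming weights vanishes for every input, so no stream excites the full Jacobian. Under the damping $-\kappa\theta$, a nonzero exact fit is no longer an equilibrium.

The question is therefore whether the full nonlinear loop converges with neither remedy. We prove that it does, near every exact fit. The stream only has to \emph{recur}, that is, to return to the situations that it visits. It need not be rich, and even a constant stream qualifies. Return times with bounded conditional second moments suffice (Theorem~\ref{main}), and no lower moment does (Theorem~\ref{sharp}). The linearization remainder also contributes no error floor under disturbances (Theorem~\ref{robust}). To our knowledge, this is the first proof of asymptotic tracking and weight convergence for the unmodified all-layer law without an excitation or rank assumption. The guarantees are local in the initial state, and their constants depend on the network.

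Section~\ref{principle} defines the streams and the loops. Section~\ref{proof} constructs the energy and derives the theorems. {\L}ojasiewicz's convergence argument for analytic gradient flows \cite{Loj} does not apply, because these loops descend no fixed loss. Our construction borrows the stratum-by-stratum extension scheme of Lipschitz stratification theory \cite{Mos,Par}, which Lai and Song \cite{LS} have applied to subgradient sequences. For monomial models the energy reduces to the free energy of Horn and Jackson \cite{HJ}.

\section{Principle of Online Learning in a Passive Loop}\label{principle}

\subsection{Deep models and recurrent streams}

Let $\K$ be a compact metric space of \emph{situations}. A situation may be an input with its measurement, a reference state, or an input history. With weights $\theta\in\R^p$, the model has a vector-valued mismatch
\[
g(\theta,s)=\hat y-y,\qquad s\in\K,
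\]
and $Dg$ denotes its Jacobian in $\theta$. An \emph{exact fit} is a point $\theta^*$ with $g(\theta^*,\cdot)=0$ on $\K$. We fix one. We assume that $g$ extends continuously to $\mathcal U\times\K$ and is holomorphic in $\theta$, for some complex neighborhood $\mathcal U$ of $\theta^*$. On a compact input set this holds for every architecture composed of analytic blocks, such as tanh, sigmoid, softplus, GELU and softmax attention.

A \emph{stream} is a possibly random function $s:[0,\infty)\to\K$ with a deterministic modulus of continuity. It is \emph{recurrent of order $q\ge1$} if the following holds for every $\gamma>0$. There are a constant $M$, times $0=\tau_0<\tau_1<\cdots$ and increasing $\sigma$-fields $\F_n$ such that $\tau_n$ and the stream up to $\tau_n$ are $\F_n$-measurable, and
\begin{equation}\label{rec}
T_n:=\tau_{n+1}-\tau_n\ge1,\qquad s([\tau_n,\tau_{n+1}])\text{ is $\gamma$-dense in }\K,\qquad \Ex[T_n^q\mid\F_n]\le M .
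\end{equation}
Two classes of examples will be used.
\begin{itemize}
\item \textbf{Uniformly Recurrent Streams.} These are deterministic streams for which, given $\gamma$, every sufficiently long window is $\gamma$-dense. They are recurrent of every order. Constant, periodic, multisine and almost periodic signals are examples, with $\K$ the closure of the range.
\item \textbf{Episodic Streams.} Concatenate independent, identically distributed episodes whose durations $d_i\ge1$ have a finite $q$th moment. Let $\K$ consist of the points all of whose neighborhoods are visited with positive probability. End a block with the first episode by which it has met every ball of a fixed finite cover of radius $\gamma/2$. The number $I$ of episodes in a block has geometric tails, and $\{I\ge i\}$ is independent of $d_i$. Hence $\|T_n\|_q\le\|d_1\|_q\sum_i\mathbb P(I\ge i)^{1/q}<\infty$, and the stream is recurrent of order $q$.
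\end{itemize}

\subsection{Passive loops and the error-feedback learning law}\label{loops}

A learning loop converts the mismatch $g=g(\theta(t),s(t))$ into a feedback signal $m$ through an internal state $z$. Its trajectory $\xi=(\theta-\theta^*,z)$ is absolutely continuous and causal in the stream, and starts from a deterministic point. Put $\nu^2=|m|^2+|z|^2$. The loop is called \emph{passive} if there are constants $c,C>0$ and a matrix $N$ such that, as long as $\xi$ lies in a fixed ball about $0$, the trajectory exists and satisfies
\begin{align}
|\dot\theta+Dg^Tm|&\le C\nu^2,\tag{P1}\\
z^T\dot z&\le m^Tg-c\nu^2,\tag{P2}\\
|m|+|\dot z|&\le C(|g|+|z|),\tag{P3}\\
|g-N\dot z|&\le C\nu.\tag{P4}
\end{align}
Condition (P1) says that $m$ is backpropagated, and (P2) is strict passivity. The last two conditions bound the response to the mismatch and make the mismatch detectable. Below, $c$ and $C$ may change from line to line.

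A constant gain matrix $\Lambda\succ0$, and in particular any choice of layer-wise rates, is absorbed by replacing $\theta$ with $\Lambda^{-1/2}\theta$. Three standard loops are then passive.

\medskip\noindent\textbf{Direct Loop.} The law $\dot\theta=-\Lambda Dg^Tg$ has $m=g$ and no internal state.

\medskip\noindent\textbf{Adaptive Control Loop.} Let $f(\theta,x)$ be an analytic network. Let $A$ be Hurwitz with $A^TP+PA\prec0$, $P\succ0$, and let $B$ have full column rank. The plant, reference, controller and learning law are
\begin{equation}\label{mrac}
\begin{aligned}
\dot x&=Ax+B\big(u+f(\theta^*,x)\big),&\qquad \dot x_d&=Ax_d+Bu_d,\\
u&=u_d-f(\theta,x),&\dot\theta&=\Lambda\,D_\theta f(\theta,x)^TB^TP(x-x_d).
\end{aligned}
\end{equation}
Linear changes of coordinates give $P=I$ and $\Lambda=I$. Take $s=x_d$, $z=x_d-x$, $m=B^Tz$ and $g(\theta,s)=f(\theta,s)-f(\theta^*,s)$. Then
\[
\dot z=Az+Bg+O(|\theta-\theta^*||z|),\qquad \dot\theta=-Dg^Tm+O(|z|^2).
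\]
Thus (P1)--(P4) hold in a small ball, with $N$ a left inverse of $B$. There is no restriction on $\Lambda$. The same computation covers $\dot z=-K_yz+g$, $\dot\theta=-\Lambda Dg^Tz$ with $K_y\succ0$. This is the nonlinear loop whose linearization is the undamped block system of \cite{Shen}.

\medskip\noindent\textbf{Latent Dynamics Loop.} For analytic $F$ and $G$, real-time recurrent learning \cite{WZ} is
\begin{equation}\label{rtrl}
\dot h=F(h,\theta,x),\qquad \dot S=F_hS+F_\theta,\qquad
\dot\theta=-\lambda(G_hS+G_\theta)^T\big(G(h,\theta)-y\big).
\end{equation}
Suppose that $x$ is almost periodic and $y=G(h^*,\theta^*)$, where $h^*$ is an almost periodic response at $\theta^*$ with uniformly exponentially stable linearization. Let $\K$ be the closure of the translates of $(x,h^*)$ in the supremum norm, and let $s(t)$ be the translate by $t$. This stream is uniformly recurrent.

Apply the holomorphic implicit function theorem in $C(\K)$ to the variation of constants formula. It gives the steady response $\bar h(\theta,s)$ to frozen weights near $\theta^*$, holomorphic in $\theta$. Put
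\[
g=G(\bar h,\theta)-y,\qquad m=\lambda\big(G(h,\theta)-y\big),\qquad
z=P(t)^{1/2}\big(h-\bar h,\ \beta(S-D\bar h)\big).
\]
Here $P(t)$ is a strict Lyapunov matrix of the linearization, with $P$, $P^{-1}$ and $\dot P$ bounded. Subtract the equations for $\bar h$ and $D\bar h$ from \eqref{rtrl}. For a small fixed $\beta>0$ and in a small ball, this gives
\[
z^T\dot z\le-c|z|^2+C|z||m|,\quad |\dot z|\le C\nu,\quad
m/\lambda=g+O(|z|),\quad \dot\theta=-Dg^Tm+O(|z||m|),
\]
with constants independent of $\lambda$. Therefore $z^T\dot z-m^Tg\le-c|z|^2+C|z||m|-|m|^2/\lambda$. The loop is passive, with $N=0$, for every sufficiently small constant $\lambda>0$.

\section{Stability Proof of the Learning Loop}\label{proof}

\subsection{End-to-end stability without excitation}

\subsubsection*{Root of the problem with the quadratic energy}

The derivative of $\frac12|\xi|^2$ contains the term $m^T\big(g-Dg\,(\theta-\theta^*)\big)$. It vanishes for a linear model. For $g=\theta_2-\theta_1^2$ and $\theta^*=0$, the bracket equals $\theta_1^2$, so it survives even on the set of exact fits. We need an energy $V$ for which $Dg\,\nabla V$ is nearly a positive multiple of $g$ in all situations at once.

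For a scalar or vector $v$, define
\[
\ell(v)=v\log\frac1{|v|},\qquad H(v)=\frac{|v|^2}2\Big(\log\frac1{|v|}+\frac12\Big),
\]
both equal to zero at $v=0$. Then $H$ is $C^1$ and $\nabla H=\ell$. We often use
\begin{equation}\label{freeze}
|\ell(v)-v\log(1/\sigma)|\le\sigma\qquad\text{whenever }|v|\le\sigma .
\end{equation}
For a monomial $\Phi=\prod_i\theta_i^{b_i}$, the energy $V=\sum_iH(\theta_i)$ satisfies $D\Phi\,\nabla V=\ell(\Phi)$. We now obtain this identity for every analytic map, up to an error $O(|\Phi|)$.

\subsubsection*{Construction of a logarithmic energy}

\noindent\textbf{Subanalytic Preliminaries.} \emph{Definable} means globally subanalytic. Definable sets are closed under first-order constructions, have finite decompositions into analytic cells, and satisfy $\dim(\overline A\setminus A)<\dim A$ when nonempty. A map analytic near a closed ball is definable on that ball \cite{DM}.

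We use the preparation theorem \cite{Par,LR} in the form of \cite[Theorem~2.4]{CM}. Given finitely many definable functions and subsets in $\R^a\times\R$, there is a finite partition, compatible with the subsets, into graphs and bands over definable bases in $\R^a$. Each band has a definable center $\zeta(x)$ whose graph misses the band. On the band, each given function has the form
\begin{equation}\label{prep}
f(x,y)=\phi_0\,\Upsilon(\phi_1,\dots,\phi_k),\qquad \phi_i=a_i(x)|y-\zeta(x)|^{r_i}.
\end{equation}
The $a_i$ are definable, the $r_i$ are rational, $(\phi_1,\dots,\phi_k)$ is bounded, and $\Upsilon$ is analytic and nonzero on the closure of its range. After subdivision, the bases are analytic cells, all the functions of $x$ are analytic, and each $a_i$ is identically zero or nowhere zero.

\medskip\noindent\textbf{Admissible Vectors.} A \emph{list} $\D$ is a finite set of pairs $(\mathcal M,f)$, where $\mathcal M$ is a definable $C^1$ submanifold and $f$ is a positive definable $C^1$ function on it. A vector $X$ at a point $u$ is \emph{$K$-admissible} if, for every pair with $u\in\mathcal M$,
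\[
X\in T_u\mathcal M\qquad\text{and}\qquad|X(\log f)+\log f(u)|\le K .
\]
Here $X(\cdot)$ is the directional derivative. The $K$-admissible vectors at a point form a convex set. We say \emph{admissible} when $K$ is independent of the point. The constants in $O(\cdot)$ are also independent of the point, and $d_A$ denotes the distance to $A$.

\begin{lemma}\label{lift}
(a) For every list $\D$ in $\R^a\times\R^b$ there is a list $\D'$ in $\R^a$ with the following property. For all $(x,y)$, every $X$ that is $K$-admissible for $\D'$ at $x$ extends to a vector $(X,Y)$ that is $K'$-admissible for $\D$ at $(x,y)$. The constant $K'$ depends only on $K$ and $\D$. In particular, taking $a=0$, every list has admissible vectors everywhere.

(b) For every definable $C^1$ map $F$ on an open set $U$, there is a list whose admissible vectors satisfy $DF\,X=\ell(F)+O(|F|)$ on $U$.
\end{lemma}

\begin{proof}
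(a) By iteration, assume $b=1$. Extend the functions of $\D$ by $1$ and prepare them compatibly with the manifolds of $\D$. Put $(\mathcal M',1)$ in $\D'$ for every base $\mathcal M'$.

For a graph $y=\psi(x)$ contained in $\mathcal M$, add $(\mathcal M',f(x,\psi(x)))$. On a graph, take $Y=X(\psi)$.

For a band, add $(\mathcal M',|a_i|)$ for all nonzero $a_i$, and take $Y=X(\zeta)+\ell(y-\zeta)$. The vector $\tilde X=(X,Y)$ satisfies $|\tilde X(\log|\phi_i|)+\log|\phi_i||\le K$ for each nonzero $\phi_i$. For $i\ge1$ the function $\phi_i$ is bounded, so $\tilde X(\phi_i)$ is bounded. Hence $\log|\Upsilon|$ and $\tilde X(\log|\Upsilon|)$ are bounded, and \eqref{prep} gives the required inequality.

In both cases the vector is tangent to its piece, and therefore to every $\mathcal M$ containing that piece.

(b) For each component, use $(\{F_i\ne0\},|F_i|)$ and the pairs $(\mathcal M,1)$ for the cells of $\{F_i=0\}$. Then $X(F_i)=\ell(F_i)+O(|F_i|)$. Apply \eqref{freeze} with $\sigma=|F|$.
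\end{proof}

\noindent\textbf{Sheets.} A \emph{$j$-sheet} is, up to a permutation of coordinates, the graph $\Gamma\subset\R^p$ of a definable analytic map $\psi$ with bounded derivative on an open set $\Omega\subset\R^j$. Every definable set of dimension $j$ is a finite union of $j$-sheets and a set of lower dimension. To see this, split its regular part according to the coordinate $j$-plane onto which the tangent space projects with the largest Jacobian. Then decompose into cells with those coordinates first. Cramer's rule bounds $D\psi$.

\begin{lemma}\label{sheet}
For every $j$-sheet $\Gamma$ and list $\D$ there are a closed definable set $B$ with $\dim B<j$ and constants $C$ and $0<c<1$ such that the following hold.

(a) If $(\mathcal M,f)\in\D$ and $v\in(\Gamma\cap\mathcal M)\setminus B$, then $\mathcal M$ contains a neighborhood of $v$ in $\Gamma$, and $|\nabla_\Gamma\log f(v)|\le C/d_B(v)$.

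(b) On $U=\{d_\Gamma<c\,d_B\}$ the nearest point map $\pi:U\to\Gamma$ is well defined and analytic. The matrix $D\pi(u)$ is bounded and symmetric, and it annihilates the normal space of $\Gamma$ at $\pi(u)$.
\end{lemma}

\begin{proof}
For $j=0$ take $B=\emptyset$, so that $d_B=\infty$. Let $j\ge1$. Consider the entries of $D\psi$ and the functions $f(x,\psi(x))$, extended by zero to $\R^j$. Prepare them, compatibly with $\Omega$ and with their domains, with each coordinate in turn playing the role of $y$. On an open band, \eqref{prep} gives $|\partial_yh|\le C|h|/|y-\zeta|$ for each such function $h$.

Let $B_0$ be the closure of the union of one point, all non-open pieces and all graphs of centers. Then $\dim B_0<j$, $\partial\Omega\subset B_0$, and $|\nabla h|\le C|h|/d_{B_0}$ off $B_0$. In particular $|D^2\psi|\le C/d_{B_0}$.

Put $B=\overline\Gamma\cap(B_0\times\R^{p-j})$. This set consists of $\overline\Gamma\setminus\Gamma$ and the graph over $B_0\cap\Omega$, so $\dim B<j$. Lifting to $\Gamma$ a shortest segment from $x$ to $B_0$ gives $d_B(x,\psi(x))\le Cd_{B_0}(x)$. This proves (a).

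Let $u\in U$. A nearest point $v\in\overline\Gamma$ is not in $B$, so $v=(x,\psi(x))$. With $R=d_{B_0}(x)$ and $c\le\frac12$, we have $d_\Gamma(u)\le CcR$. If $c_1$ and then $c$ are small, the function $x'\mapsto\frac12|u-(x',\psi(x'))|^2$ has Hessian at least $\frac12I$ on $|x'-x|\le c_1R$. All nearest points lie over this ball, since they are within $2d_\Gamma(u)$ of $v$. So $v$ is unique, and the implicit function theorem makes $\pi$ analytic with bounded derivative. Since $u-\pi(u)=\nabla\frac12d_\Gamma^2$, the matrix $D\pi$ is symmetric. Its range is tangent to $\Gamma$, so it annihilates normal vectors.
\end{proof}

\noindent\textbf{Extension across One Sheet.} Call a nonempty definable set $A\subset\R^p$ \emph{good} if, for every list, there is $V\in C^1(\R^p)$ such that at every $u\in\R^p$
\begin{equation}\label{good}
\nabla V(u)=\text{an admissible vector at }u+O(d_A(u)).
\end{equation}
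The set $\{0\}$ is good with $V=H$. Indeed, enlarge the list by Lemma~\ref{lift}(b) for the identity map, and take the admissible vectors given by Lemma~\ref{lift}(a).

\begin{lemma}\label{extend}
Let $\Gamma$ be a $j$-sheet. If $A\cup B$ is good for every definable $B$ with $\dim B<j$, then $A\cup\Gamma$ is good.
\end{lemma}

\begin{proof}
Fix a list $\D$. Take $B_1$, $c$, $U$ and $\pi$ from Lemma~\ref{sheet}(b). Enlarge $\D$ to $\D_1$ by Lemma~\ref{lift}(b), applied to $u-\pi(u)$. For $u\in U$ write $v=\pi(u)$, $n=u-v$ and $d=|n|=d_\Gamma(u)$. Every $\D_1$-admissible $X$ at $u$ satisfies
\begin{equation}\label{normal}
X-D\pi\,X=\ell(n)+O(d).
\end{equation}
In the variables $(v,u)$, consider the list formed by $(\{v=\pi(u)\},1)$ and the pairs $(\R^p\times\mathcal M,f(u))$ with $(\mathcal M,f)\in\D_1$. Lemma~\ref{lift}(a) gives a list $\D_2$ such that every $\D_2$-admissible vector at $\pi(u)$ equals $D\pi(u)X$ for some $\D_1$-admissible $X$ at $u$. In particular, that vector is tangent to $\Gamma$.

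Choose $B\supset B_1$ satisfying Lemma~\ref{sheet}(a) for $\D_2$, and put $\delta=d_{A\cup B}$. Let $V$ satisfy \eqref{good} for the set $A\cup B$ and the list $\D_1\cup\D_2$. On the tube $\{d<c\delta\}\subset U$ define
\[
W(u)=V(\pi(u))+H(u-\pi(u)).
\]

\emph{The gradient of $W$.} Let $Y$ be the tangential part of $\nabla V(v)$. It differs from a $\D_2$-admissible vector by a tangent vector of size $O(d_B(v))$. By Lemma~\ref{sheet}(a), $Y$ is itself $\D_2$-admissible. Thus $Y=D\pi\,X$ with $X$ admissible for $\D_1$ at $u$. Applying $D\pi$ to \eqref{normal} gives $Y-D\pi\,Y=O(d)$. Consequently
\begin{equation}\label{gradW}
\nabla W(u)=D\pi\,Y+\ell(n)=X+O(d).
\end{equation}

\emph{The difference $V-W$.} The points $v+tn$, $0\le t\le1$, lie in the tube and project to $v$. By \eqref{good} and \eqref{normal}, $n^T\nabla V(v+tn)=n^T\ell(tn)+O(d\,\delta(u))$. Integration in $t$ gives
\begin{equation}\label{diffW}
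V(u)-W(u)=O(d\,\delta).
\end{equation}

\emph{Gluing.} A Whitney partition of unity on $\{\delta>0\}$ gives a smooth function $0\le\chi\le1$ with $|\nabla\chi|\le C/\delta$, equal to $1$ on $\{d_\Gamma\le c\delta/4\}$ and to $0$ on $\{d_\Gamma\ge c\delta/2\}$. Put $V'=V+\chi(W-V)$ on the tube and $V'=V$ elsewhere. Where $\delta>0$,
\[
\nabla V'=(1-\chi)\nabla V+\chi\nabla W+(W-V)\nabla\chi .
\]
On $\{d_\Gamma<c\delta/4\}$ this equals $\nabla W$, and \eqref{gradW} applies. Elsewhere $\delta\le C\min(d_\Gamma,\delta)$, and \eqref{good}, \eqref{gradW}, \eqref{diffW} and convexity apply. In both regions $\nabla V'$ is $\D$-admissible up to $O(\min(d_\Gamma,\delta))$, which is $O(d_{A\cup\Gamma})$.

It remains to check regularity on $\{\delta=0\}$. We have $V'-V=O(\delta^2)$, so $\nabla V'=\nabla V$ there. On the tube, $\nabla W(u)=\nabla V(v)+\ell(n)+O(\delta)$. Hence $\nabla V'$ is continuous at these points, and $V'\in C^1(\R^p)$.
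\end{proof}

\noindent\textbf{Induction on Dimension.} Suppose that $\{0\}\cup B$ is good whenever $\dim B<j$. This holds for $j=0$. By Lemma~\ref{extend} and induction on $k$, the set $\{0\}\cup\Gamma_1\cup\dots\cup\Gamma_k\cup B$ is good for all $j$-sheets $\Gamma_i$ and all such $B$. So the supposition holds for $j+1$. Finally $\R^p$ is good, and then the error in \eqref{good} is zero. Apply this to the lists of Lemma~\ref{lift}(b) for the maps $\theta-\theta^\circ$ and $\Phi$. We have proved the following.

\begin{proposition}[\textbf{Logarithmic Energy}]
Let $\Phi$ be an analytic map near a closed ball, and let $\theta^\circ$ be a point of the ball. There is a $C^1$ function $V$ with $V(\theta^\circ)=0$ such that, on the ball,
\begin{equation}\label{energy}
\nabla V=\ell(\theta-\theta^\circ)+O(|\theta-\theta^\circ|),\qquad D\Phi\,\nabla V=\ell(\Phi)+O(|\Phi|).
\end{equation}
In particular, $V=H(\theta-\theta^\circ)+O(|\theta-\theta^\circ|^2)$ has a strict local minimum at $\theta^\circ$.
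\end{proposition}

\subsubsection*{Energy balance along the stream}

\noindent\textbf{Reduction to Finitely Many Situations.} The ring of holomorphic germs at $\theta^*$ is Noetherian. Hence there are $s_1,\dots,s_k\in\K$ such that the components of
\[
\Phi(\theta)=\big(g(\theta,s_1),\dots,g(\theta,s_k)\big)
\]
generate the ideal generated by all components of all the $g(\cdot,s)$. Put $\rho=|\Phi|$.

We use Cartan's division theorem with bounds \cite[Section~II.D]{GR}. For each complex neighborhood $\mathcal U_1$ of $\theta^*$ there are a smaller neighborhood $\mathcal U_2$ and a constant $C$ with the following property. Every bounded holomorphic $h$ on $\mathcal U_1$ whose germ lies in the ideal equals $\sum_ia_i\Phi_i$ on $\mathcal U_2$, with $a_i$ holomorphic and $|a_i|\le C\sup_{\mathcal U_1}|h|$.

Apply this to $g(\cdot,s)$ and to $g(\cdot,s)-g(\cdot,s')$, take real parts, and use Cauchy's estimates. On a real ball about $\theta^*$ we obtain
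\begin{equation}\label{cartan}
g(\theta,s)=Q_s(\theta)\Phi(\theta),\qquad |g(\theta,s)-g(\theta,s')|\le\omega(\operatorname{dist}(s,s'))\,\rho(\theta).
\end{equation}
The matrices $Q_s$ are uniformly bounded in $C^1$, and $\omega$ is nondecreasing with $\omega(0+)=0$. Thus $\rho$ is comparable to $\sup_s|g(\cdot,s)|$, and its zeros are exact fits.

\medskip\noindent\textbf{Cancellation of the Cross Terms.} Put $\sigma=\rho(\theta)+|z|$. By (P1) and (P3), $\nu$, $|\dot\xi|$ and $|\dot\sigma|$ are at most $C\sigma$. If $\sigma$ vanishes, the state therefore stays at rest. Let $V$ be given by the Proposition, with any center $\theta^\circ$, and define
\[
E=V(\theta)+H(z).
\]
By \eqref{freeze}, \eqref{energy} and \eqref{cartan},
\[
Dg\,\nabla V=g\log(1/\sigma)+O(\sigma),\qquad \nabla H(z)=z\log(1/\sigma)+O(\sigma).
\]
Both expressions carry the same logarithm. Hence $\dot E=(z^T\dot z-m^Tg)\log(1/\sigma)+O(\sigma^2)$, and for $\sigma<1$ condition (P2) gives
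\begin{equation}\label{balance}
\dot E\le-c\,\nu^2\log(1/\sigma)+C\sigma^2 .
\end{equation}

Unless stated otherwise, the center is $\theta^*$. Fix a small $r_0$ such that, on $|\xi|\le r_0$, all the estimates above hold, $\sigma<1$, and $E>0$ except at $\xi=0$. A second radius $r\ll r_0$ will be chosen last. Consider a time block $[a,a+T]$ with $T\ge1$ and $|\xi(a)|\le r$. Write $\sigma_a=\sigma(a)$ and $\Delta=\theta-\theta(a)$.

\medskip\noindent\textbf{Growth during a Block.} Let $\Xi=|\Delta|^2+|z|^2$. Taylor's formula and \eqref{cartan} give
\[
g-Dg\,\Delta=g(\theta(a),s)+O(|\Delta|^2)=O(\sigma_a+\Xi).
\]
By (P1) and (P2), if $r_0$ was chosen small enough,
\[
\tfrac12\dot\Xi\le-c\nu^2+C|\Delta|\nu^2+C\nu(\sigma_a+\Xi)\le C(\sigma_a^2+\Xi^2).
\]
As long as $\Xi\le\sigma_a$, this yields $\Xi\le C\sigma_a^2T$. Also $\sigma\le\sigma_a+C\sqrt\Xi$. By continuity there is $c_0>0$ such that, whenever $\sigma_aT\le c_0$, we have on the whole block
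\begin{equation}\label{growth}
\sigma^2\le C\sigma_a^2T\le\sigma_a,\qquad|\xi|\le r+C\sqrt r<r_0 .
\end{equation}
We call such a block \emph{short}. This estimate uses no property of the stream.

\medskip\noindent\textbf{Dissipation during a Block.} Choose $\gamma$ with $\sqrt k\,\omega(2\gamma)\le\frac12$. Take the corresponding $\tau_n$ and $M$ from \eqref{rec} with $q=2$, and put $T_*=\sqrt{2M}$. For small $r$, every block with $T\le T_*$ is short. We claim that, if such a block is $\gamma$-dense, then
\begin{equation}\label{observe}
\sigma_a\le C\|\nu\|,\qquad\text{where }\|\nu\|^2=\int_a^{a+T}\nu^2\,dt .
\end{equation}

First, (P1) gives $|\Delta|\le C\|\nu\|$. By uniform continuity, for each $i$ the block contains an interval of fixed length on which $\operatorname{dist}(s,s_i)\le2\gamma$. Let $\varphi\ge0$ be a translate of a fixed smooth bump of integral one, supported in this interval. Condition (P4) and integration by parts give $|\int\varphi g\,dt|\le C\|\nu\|$. With \eqref{cartan}, it follows that
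\[
|g(\theta(a),s_i)|\le C\|\nu\|+\omega(2\gamma)\rho(\theta(a)).
\]
Taking the Euclidean norm over $i$ gives $\rho(\theta(a))\le C\|\nu\|$. Thus $|g|\le C\|\nu\|$ on the block. By (P3), $|z(a)|\le\int_a^{a+1}(|z|+|\dot z|)\,dt\le C\|\nu\|$, which proves \eqref{observe}.

Inequality \eqref{observe} takes the place of PE. It bounds the mismatch by the dissipation, and says nothing about the distance to $\theta^*$.

\subsubsection*{Overall loop stability}

\noindent\textbf{Confinement.} Write $E_n$ and $\sigma_n$ for the values at $\tau_n$. On a short block, \eqref{growth} gives $\log(1/\sigma)\ge\frac12\log(1/\sigma_n)$. Integrating \eqref{balance} and using \eqref{growth} and \eqref{observe}, we find
\begin{equation}\label{block}
E_{n+1}\le E_n+C\sigma_n^2T_n^2-c\,\sigma_n^2\log(1/\sigma_n)\,\mathbf 1_{\{T_n\le T_*\}} .
\end{equation}
Let $G_n\in\F_n$ be the event that $|\xi(\tau_i)|\le r$ for all $i\le n$ and that the first $n$ blocks are short. Markov's inequality gives $\mathbb P(T_n\le T_*\mid\F_n)\ge\frac12$. Choose $r$ so small that $\frac c2\log(1/\sigma)\ge CM+1$ on $|\xi|\le r$. Then, on $G_n$,
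\[
\Ex\big[E_{n+1}\mathbf 1_{\{\sigma_nT_n\le c_0\}}\mid\F_n\big]\le E_n-\sigma_n^2 .
\]
Let $b_r>0$ be the minimum of $E$ on $r\le|\xi|\le r_0$. Let $p_n$ be the probability that $G_n$ holds and the next block is short but ends with $|\xi|>r$. Taking expectations and summing, we obtain
\begin{equation}\label{sum}
b_r\sum_np_n+\sum_n\Ex[\sigma_n^2\mathbf 1_{G_n}]\le E_0 .
\end{equation}
The probability that $G_n$ holds and the next block is not short is at most $Mc_0^{-2}\Ex[\sigma_n^2\mathbf 1_{G_n}]$. Therefore, if $|\xi(0)|\le r$, the event $G_\infty=\bigcap_nG_n$ has probability at least $1-(b_r^{-1}+Mc_0^{-2})E_0$. On this event $|\xi(t)|\le r+C\sqrt r$ for all $t$.

\medskip\noindent\textbf{Error Convergence.} By \eqref{growth} and \eqref{sum},
\[
\Ex\Big[\mathbf 1_{G_\infty}\int_0^\infty\sigma^2\,dt\Big]\le C\sum_n\Ex[\sigma_n^2T_n^2\mathbf 1_{G_n}]\le CME_0 .
\]
So $\sigma\in L^2$ almost surely on $G_\infty$. Since $\sigma$ is Lipschitz in time, it tends to zero.

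\medskip\noindent\textbf{Parameter Convergence.} Fix such a trajectory, and let $\theta^\circ$ be a cluster point of $\theta(t)$. It is an exact fit. Let $E^\circ=V^\circ+H(z)$ be the energy centered at $\theta^\circ$. By \eqref{balance}, $\dot E^\circ$ is bounded above by an integrable function. Moreover $E^\circ\to0$ along a sequence of times, so $\limsup_{t\to\infty}E^\circ\le0$. On each small sphere about $\theta^\circ$ the function $V^\circ$ has a positive minimum. The trajectory therefore eventually stops crossing that sphere, and $\theta(t)\to\theta^\circ$. This proves the main theorem.

\begin{theorem}[\textbf{Loop Stability without Excitation or Damping}]\label{main}
Let a passive loop about an exact fit $\theta^*$ of an analytic model be driven by a stream that is recurrent of order $2$. For every $R>0$ there is $C_R$ such that, if $\delta=|\xi(0)|$ is small enough, the following hold with probability at least $1-C_R\,\delta^2\log(1/\delta)$.
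\begin{enumerate}
\item $|\xi(t)|<R$ for all $t\ge0$.
\item $|z(t)|$ and $\sup_{s\in\K}|g(\theta(t),s)|$ are square integrable and tend to zero.
\item $\theta(t)$ converges to an exact fit.
\end{enumerate}
For a deterministic stream these conclusions hold from every sufficiently small $\xi(0)$. In particular, for every gain $\Lambda\succ0$ and every almost periodic reference, the controller \eqref{mrac} locally achieves $x-x_d\to0$ with convergent weights. For every sufficiently small constant gain, the recurrent learner \eqref{rtrl} locally achieves $G(h,\theta)-y\to0$ with convergent weights.
\end{theorem}

\noindent\textbf{Absence of Sliding.} One consequence needs no condition on the initial weights. Consider the direct loop with a uniformly recurrent stream, and suppose that the analyticity assumption holds near every $\theta$. If a trajectory has a cluster point $\theta^\circ$ and its prediction error tends to zero, then it converges to $\theta^\circ$. Indeed, its speed near $\theta^\circ$ tends to zero, so it stays arbitrarily near $\theta^\circ$ over arbitrarily long windows. By recurrence, $\theta^\circ$ is an exact fit. Theorem~\ref{main} applies at $\theta^\circ$ with the same constants for all time shifts, and $R$ is arbitrary. Under these hypotheses, the perpetual sliding considered in \cite{Shen} cannot occur.

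\subsection{Sharpness and robustness}

\subsubsection*{Bursting below the second moment}

Fix $1\le q<\alpha<2$, and choose an integer $k\ge2$ with $k/(2k-2)<1/\alpha$. Consider the direct loop with unit gain and
\begin{equation}\label{example}
g(\theta,x)=x_1\theta_1^k+x_2\theta_2+x_3\theta_2^2,\qquad x\in[-1,1]^3,\qquad\theta^*=0 .
\end{equation}
This is a linear network with shared weights. To \emph{present} an input $\bar x$ for time $T\ge1$, feed $\varphi(t)\bar x$, where $\varphi$ is a trapezoid of height one with ramps of unit duration and $\int\varphi^2=T$. The effect is the gradient flow of $\frac12g(\cdot,\bar x)^2$ for time $T$. Concatenated presentations form a Lipschitz stream, and the solution exists for all time.

\medskip\noindent\textbf{The Episodes.} Let $b_i=(3/4)^i$. An episode of type $j\ge0$ presents the inputs that give, in order,
\begin{enumerate}
\item $g=\theta_1^k-b_j\theta_2$ for time $b_j^{-2}$;
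\item $g=\theta_2(\theta_2-b_i)$ for time $3b_i^{-2}$, for $i=j,j-1,\dots,0$;
\item $g=\theta_2$ for time $1$.
\end{enumerate}
Its duration is at most $Cb_j^{-2}$. Draw independent types $J_n$ with $\mathbb P(J_n\ge j)=b_j^{2\alpha}$. The durations have a finite $q$th moment, so this episodic stream is recurrent of order $q$. It does not depend on the state of the learner.

\medskip\noindent\textbf{One Burst.} The region $\theta_1>0$, $\theta_2\ge0$ is invariant. Suppose that $\theta_1^k\ge2b_j^2$ throughout an episode of type $j$. In the first phase, $\dot\theta_2=b_j(\theta_1^k-b_j\theta_2)$ in presentation time. The phase therefore ends with $\theta_2\ge2(1-e^{-1})b_j>b_j$.

In step $i$ of the second phase, $w=\theta_2/b_i$ satisfies $\dot w=b_i^2w(1-w)(2w-1)$. The cubic is at least $2/27$ on $[2/3,8/9]$. Hence $w\ge2/3$ at the start implies $w\ge8/9$ at the end. Since $\frac89b_i=\frac23b_{i-1}$, induction shows that the phase ends with $\theta_2\ge8/9$. At the top of the first ramp of the third phase, $g\ge\frac89e^{-1/3}>\frac12$.

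\medskip\noindent\textbf{Infinitely Many Bursts.} In the invariant region $\dot\theta_1\ge-k\theta_1^{2k-1}$, so $\theta_1(t)^{2-2k}\le\theta_1(0)^{2-2k}+Ct$. By the strong law of large numbers, the $n$th episode ends at time $O(n)$. Almost surely, therefore, $\theta_1^k\ge c\,n^{-k/(2k-2)}$ throughout that episode, with a random $c>0$ that does not depend on $n$.

The independent events $\{b_{J_n}^2\le n^{-1/\alpha}\}$ have probabilities of order $1/n$, so infinitely many of them occur. By the choice of $k$, all but finitely many of those that occur produce a burst.

\begin{theorem}[\textbf{Sharpness of the Recurrence Order}]\label{sharp}
For every $1\le q<2$ there are a model \eqref{example} and a bounded Lipschitz stream, recurrent of order $q$, with the following property. From every initial point with $\theta_1>0$ and $\theta_2\ge0$, the direct loop almost surely satisfies
\[
\limsup_{t\to\infty}|\theta(t)-\theta^*|\ge\tfrac89,\qquad
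\limsup_{t\to\infty}|g(\theta(t),x(t))|\ge\tfrac12 .
\]
Thus the order $2$ in Theorem~\ref{main} cannot be lowered.
\end{theorem}

\subsubsection*{Disturbances and weak damping}

Let the stream now be uniformly recurrent. Add a damping term $-\kappa(\theta-\theta_{\rm p})$ to the law in (P1), where $\theta_{\rm p}$ are prior weights. Replace $g$ by $g+d(t)$ in (P2)--(P4), where $|d|\le\epsilon$. In the direct loop and in \eqref{mrac}, $d$ represents an additive disturbance or an approximation error. For a small $\delta$, assume
\begin{equation}\label{small}
|\xi(0)|\le\delta,\qquad|\theta_{\rm p}-\theta^*|\le\delta,\qquad\epsilon\le\delta,\qquad0<\kappa\le\delta,\qquad H(\epsilon)\le\delta\kappa .
\end{equation}

\noindent\textbf{The Damping Term.} For $|\xi|\le r$ with $r$ small,
\[
\nabla V^T(\theta-\theta_{\rm p})\ge V-CH(\delta).
\]
Indeed, if $a=|\theta-\theta^*|\ge4\delta$, then by \eqref{energy} the left side is at least $\frac34a^2\log(1/a)-Ca^2\ge V$. If $a<4\delta$, both $V$ and the left side are $O(H(\delta))$.

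\medskip\noindent\textbf{The Perturbed Balance.} Put $\eta=\epsilon+\kappa$ and $\bar\sigma=\sigma+\eta$. Then $\nu$, $|\dot\xi|$ and $|\dot{\bar\sigma}|$ are at most $C\bar\sigma$. Repeat the proof of \eqref{balance} with $\bar\sigma$ in place of $\sigma$, absorbing $m^Td$ by Young's inequality. This gives
\[
\dot E\le-c\,\nu^2\log(1/\bar\sigma)+C\bar\sigma^2+CH(\eta)-\kappa V+C\kappa H(\delta).
\]
Use $\gamma$-dense blocks of one fixed length $T\ge1$. On each block, $\bar\sigma$ is comparable to its initial value $\bar\sigma_n$, and the state moves by at most $C\bar\sigma_n$. The proof of \eqref{observe} now gives $\bar\sigma_n\le C(\|\nu\|+\eta)$. Since $V\ge0$ and $\kappa\le\bar\sigma_n$, we also have $\kappa\int V\,dt\ge\kappa V_n-C\bar\sigma_n^2$. Hence
\[
E_{n+1}-E_n\le-cH(\bar\sigma_n)+C\bar\sigma_n^2-\kappa V_n+\kappa\beta,\qquad \beta=C\big(H(\eta)/\kappa+H(\delta)\big).
\]
For small $r$ and $\delta$, the first two terms are at most $-\kappa H(z_n)-\bar\sigma_n^2$. Therefore
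\[
E_{n+1}\le(1-\kappa)E_n-\bar\sigma_n^2+\kappa\beta .
\]
Because $H(\eta)\le4H(\epsilon)+4H(\kappa)$, condition \eqref{small} makes $\beta$ tend to zero with $\delta$. By induction $E_n\le\max(E_0,\beta)$, so for small $\delta$ the state never reaches $|\xi|=r$. Summing the same inequality bounds the long-run mean of $\bar\sigma_n^2$ by $\kappa\beta$.

\begin{theorem}[\textbf{Robustness without a Linearization Floor}]\label{robust}
Consider the disturbed and damped loop with a uniformly recurrent stream. For every $R>0$ there is $\delta>0$ such that \eqref{small} implies $|\xi(t)|<R$ for all $t$ and
\[
\limsup_{t\to\infty}\frac1t\int_0^t\Big(|z|^2+\sup_{s\in\K}|g(\theta,s)|^2\Big)dt'\le\kappa .
\]
With $\kappa=H(\epsilon)/\delta$, the mean square error is $O(\epsilon^2\log(1/\epsilon))$ as $\epsilon\to0$. The admissible initial and prior weights form a neighborhood of $\theta^*$ that does not depend on $\epsilon$.
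\end{theorem}

\section{Conclusion}

This paper studied the nonlinear learning loop of a deep network near an exact fit, where the set of equivalent weights may be singular and no stream need be exciting.

Three results were established. First, the unmodified error-feedback law is stable, its error vanishes and its weights converge. This holds for direct learning and for model reference control at every gain, and for recurrent learning at small constant gain. Second, recurrence of order two is sufficient for this conclusion, and no lower order is. Third, under disturbances, damping of order $\epsilon^2\log(1/\epsilon)$ keeps the mean square error at that same order. The stability results rest on inequality \eqref{balance}, in which the cross terms cancel as in the linear theory and the dissipation gains a logarithm over the nonlinear remainder.

The guarantees are local, and the construction gives no explicit radius. Estimating that radius for particular architectures remains open. We also do not know whether the conditional moment bound in \eqref{rec} can be replaced by an unconditional one for stationary streams, or whether the logarithm in Theorem~\ref{robust} is necessary.

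\end{document}
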